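# Distributed Model Predictive Control Without Compatibility Constraints or Switching: A Uniform Exponential Rate for Linear Subsystems on Undirected Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note studies parallel, non-iterative distributed model predictive control (DMPC) of subsystems with identical linear dynamics, decoupled polytopic constraints, and quadratic costs coupled through state differences. Liu and Ozguner obtained asymptotic stability in this setting by adding compatibility constraints and a network-wide switch of the cost function. We show that, under the same terminal conditions and the same delay-free exchange, both devices can be removed. On every undirected graph the resulting scheme is exponentially stable on its whole feasible set. In a degree-weighted norm, its rate and overshoot depend only on a cost-controllability constant of the isolated subsystems. They are independent of the number of subsystems, the graph and the coupling strengths, and the horizon enters only through that constant. For a common edge weight, string stability follows on graphs of subexponential growth, although it can fail on binary trees. For directed weights, stability holds for all admissible dynamics and subsystem-dependent local costs if and only if the weights satisfy Kolmogorov's cycle condition.

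**Index Terms.** Distributed MPC, exponential stability, string stability, compatibility constraints.

## I. Introduction

Vehicle platoons, aerial formations and mobile sensor networks consist of subsystems that move independently but share an objective. Such networks can be large, and their radios may allow only one message per neighbor in each sampling period. A controller should therefore work with a single exchange per step, and its guarantees should not deteriorate when subsystems are added or cooperation is given more weight.

Distributed model predictive control (DMPC) treats these problems while respecting state and input constraints. One family of schemes distributes the solution of a central problem. In [2], exponential stability holds after any number of iterations, with each controller minimizing the plantwide cost and the results being averaged. Recent nonlinear schemes assume an exact solution [3] or sufficiently many iterations per sample [4]. In a second family, each subsystem optimizes once against presumed trajectories of its neighbors. Since the work of Dunbar and Murray [5], stability of such schemes has usually been enforced by constraining or penalizing the deviation from the announced trajectory [6]–[8], and string stability by further constraints [7]. For coupled nonlinear dynamics, [9] gives a practical stability estimate in terms of the prediction mismatch. Compatibility constraints can make the response sluggish, and [10] omits them and reports stability experimentally. For a time-coordination problem without them, [11] proves exponential stability for horizon one, a small sampling time, and initial states at which the constraints stay inactive.

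The closest work is that of Liu and Ozguner [1]. Their scheme fixes the predicted terminal state and bounds each revision of a trajectory by a multiple of the smallest squared state difference to a neighbor. Once all subsystems agree that they are near the origin, the network switches to decoupled MPC. Theorem 1 of [1] gives Lyapunov stability and convergence, without a rate, and shows that the local problems are quadratic programs.

This note analyzes the scheme of [1] with the terminal equality, the compatibility bound and the switch deleted. The subsystems have identical linear dynamics and a common terminal gain. The graph is fixed, and there are no disturbances or delays. The results are as follows.

1. For undirected, and more generally reversible, weights the scheme is exponentially stable on its whole feasible set for every horizon. In a degree-weighted norm, the constants depend only on a cost-controllability constant $\gamma$ of the isolated subsystems (Theorem 1).
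2. On graphs of subexponential growth with a common edge weight, each subsystem obeys a bound independent of the network size and of that weight (Theorem 2).
3. Directed weights give stability for all admissible dynamics and subsystem-dependent local costs exactly when they satisfy the cycle condition (Theorem 3).

We know of no earlier rate for constrained non-iterative DMPC that is uniform in both the graph and the coupling strength.

Several ingredients are known. The local costs form a potential game [12], and our descent step is a constrained form of the classical energy argument for the Jacobi iteration. Best responses in static network games are studied in [13], and in [14] for weights that can be rescaled to symmetric ones. Descent from a shifted plan is the principle of suboptimal MPC [15], and replacing tails under cost controllability is standard [16]. Subexponential graph growth is used for distributed LQR in [17], and the destabilizing effect of nonreal Laplacian eigenvalues appears in [18]. The main new steps are a weighted estimate for the local optimizer that is uniform in the coupling strength (Lemma 2) and the Lyapunov function built from it (Lemma 4).

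Section II formulates the problem. Section III states the scheme and proves the results. Section IV gives explicit examples, and Section V concludes.

### Notations

The Euclidean norm is $\|\cdot\|$, transposition is $\top$, and $\|x\|_P^2=x^\top Px$. The semidefinite order is $\preceq$, and $\iota$ is the imaginary unit. The bilinear form of a quadratic seminorm is written $\langle\cdot,\cdot\rangle$ with the same subscript.

## II. Preliminaries

### A. Spatially Decoupled Systems

The tracking errors of $M$ subsystems obey
$$x^i_{t+1}=Ax^i_t+Bu^i_t,\qquad x^i_t\in\mathcal X^i\subset\mathbb R^n,\quad u^i_t\in\mathcal U^i\subset\mathbb R^m. \tag{1}$$
The stacked state is $\Psi_t$. Subsystem $i$ gives weight $w_{ij}\ge0$ to its difference from subsystem $j$, with $w_{ii}=0$, and receives messages from $j$ when $w_{ij}>0$. We write $W=(w_{ij})$ and $d_i=\sum_jw_{ij}$.

**Definition 1 (Reversible weights).** $W$ is reversible on a vertex set $\mathcal C$ if there are $\pi_i>0$ with $\pi_iw_{ij}=\pi_jw_{ji}$ for all $i,j\in\mathcal C$. It is reversible if this holds for $\mathcal C=\{1,\dots,M\}$.

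An undirected weighted graph is reversible with $\pi_i=1$.

**Definition 2 (Cycle condition).** $W$ satisfies the cycle condition if, for all distinct $i_1,\dots,i_r$ with $r\ge3$,
$$w_{i_1i_2}w_{i_2i_3}\cdots w_{i_ri_1}=w_{i_2i_1}w_{i_3i_2}\cdots w_{i_1i_r}. \tag{2}$$

By Kolmogorov's criterion [19, Sec. 1.5], condition (2) implies that $W$ is reversible on each strongly connected component. Acyclic leader-follower graphs satisfy (2), since both sides vanish.

### B. Distributed Model Predictive Control

Fix a horizon $N\ge1$. A *plan* is a sequence $z=(x_0,u_0,\dots,x_{N-1},u_{N-1},x_N)$ with $x_{k+1}=Ax_k+Bu_k$. Plans form a vector space. Let $\mathcal Z^i(x)$ be the set of plans with $x_0=x$, with $(x_k,u_k)\in\mathcal X^i\times\mathcal U^i$ for $k<N$, and with $x_N$ in a terminal set $\mathcal X^i_f\subseteq\mathcal X^i$. The feasible set is $\mathcal X_0^i=\{x:\mathcal Z^i(x)\ne\emptyset\}$.

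The local and coupling stage costs are
$$\begin{aligned}|z|_{i,k}^2&=\|x_k\|_{Q_i}^2+\|u_k\|_{R_i}^2,& |z|_{e,k}^2&=\|x_k\|^2\qquad(k<N),\\ |z|_{i,N}^2&=\|x_N\|_{P_i}^2,& |z|_{e,N}^2&=\|x_N\|_{P_e}^2.\end{aligned}$$
Put $\|z\|_i^2=\sum_{k=0}^N|z|_{i,k}^2$ and $\|z\|_e^2=\sum_{k=0}^N|z|_{e,k}^2$. Given presumed plans $\hat z^j_t$ of its neighbors, subsystem $i$ solves
$$\min_{z\in\mathcal Z^i(x^i_t)}\ \|z\|_i^2+\sum_jw_{ij}\|z-\hat z^j_t\|_e^2. \tag{3}$$
Up to a constant, this cost equals
$$\|z\|_i^2+d_i\|z-y^i_t\|_e^2,\qquad y^i_t=\frac1{d_i}\sum_jw_{ij}\hat z^j_t, \tag{4}$$
where $y^i_t=0$ if $d_i=0$.

## III. Main Results

### A. DMPC with a Single Cost Function

**Assumption 1.** There is a gain $K$, with $A_K=A+BK$, such that for every $i$:

(a) $\mathcal X^i$, $\mathcal U^i$ and $\mathcal X_f^i$ are polytopes with the origin in their interior, $A_K\mathcal X_f^i\subseteq\mathcal X_f^i$, and $K\mathcal X^i_f\subseteq\mathcal U^i$.

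(b) $Q_i,R_i,P_i,P_e$ are positive definite, and
$$A_K^\top P_iA_K+Q_i+K^\top R_iK\preceq P_i,\qquad A_K^\top P_eA_K+I\preceq P_e. \tag{5}$$

(c) $Q_i\succeq I$ and $P_i\succeq P_e$.

The setting of [1] is the case of equal local costs and $w_{ij}=q_e$ on the edges of an undirected graph, with our $q_eP_e$ as its terminal coupling matrix. Parts (a) and (b) are assumed there. Part (c) is a normalization: it is achieved by multiplying all $Q_i,R_i,P_i,w_{ij}$ by one factor, which does not depend on $W$ and changes no optimizer. It gives
$$\|x_k\|\le|z|_{e,k}\le|z|_{i,k},\qquad k=0,\dots,N. \tag{6}$$

Let $V^i_k(x)$ be the optimal cost of subsystem $i$ with horizon $k$ and no coupling, so that $V_0^i(x)=\|x\|_{P_i}^2$ on $\mathcal X_f^i$. The *cost-controllability constant* is any $\gamma$ such that
$$V_k^i(x)\le\gamma\|x\|^2\quad\text{for all } i,\ 0\le k\le N,\text{ and all } x \text{ feasible for horizon } k. \tag{7}$$
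The case $k=0$ gives $I\preceq P_e\preceq P_i\preceq\gamma I$.

**Remark 1.** Such a $\gamma$ always exists, and it does not involve $W$. Appending the terminal law shows that $V^i_{k+1}\le V^i_k$. Hence $V_k^i(x)\le\|x\|_{P_i}^2$ on $\mathcal X_f^i$, which contains a ball around the origin. Outside that ball, $V_k^i$ is bounded on its domain by compactness. If every state that can be steered admissibly to $\mathcal X_f^i$ can be steered there within a fixed number of steps, the same monotonicity shows that one $\gamma$ serves all horizons.

The presumed plans are produced by the linear shift
$$Sz=(x_1,u_1,\dots,x_{N-1},u_{N-1},x_N,Kx_N,A_Kx_N).$$

**Algorithm 1 (DMPC without compatibility constraints).**

1. At $t=0$, each subsystem computes the minimizer $z_0^i$ of $\|z\|_i^2$ over $\mathcal Z^i(x_0^i)$.
2. At each $t\ge1$, all subsystems solve (3) in parallel with $\hat z^j_t=Sz^j_{t-1}$, obtaining $z^i_t$.
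3. At each $t\ge0$, subsystem $i$ applies the first input of $z^i_t$ and broadcasts the states of $Sz^i_t$.

This is Algorithm 1 of [1] with the switch deleted. The following constants depend only on $\gamma$ and are used only in the analysis:
$$\begin{gathered}\epsilon=\frac1{8\gamma^4},\qquad\theta=\frac1{1-\epsilon},\qquad\eta=\frac1{16\gamma^5},\qquad\kappa=5\gamma^3,\\ T=\Big\lceil\frac1{2\eta}\ln\frac{6\kappa}{\eta}\Big\rceil,\qquad C=7\kappa^2T^2,\qquad\rho=1-\frac{\eta}{14\kappa T^2}.\end{gathered} \tag{8}$$
They satisfy $\epsilon/\gamma=2\eta$, $4\gamma^3\epsilon^2=\eta$ and $3\kappa(1-2\eta)^T\le\eta/2$. We measure plans with weights that grow along the horizon:
$$F_i(z)=\sum_{k=0}^N\theta^k|z|_{i,k}^2,\qquad G(z)=\sum_{k=0}^N\theta^k|z|_{e,k}^2,\qquad H_i=F_i+d_iG.$$
By (6), $\|z\|_e^2\le G(z)\le F_i(z)$. In Lemmas 1–4, Assumption 1 holds and $\Psi_0\in\prod_i\mathcal X_0^i$.

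**Lemma 1 (Recursive feasibility).** Algorithm 1 is feasible at all times. Moreover, every plan $z$ satisfies
$$\|Sz\|_i^2\le\|z\|_i^2-|z|_{i,0}^2,\qquad\|Sz\|_e^2\le\|z\|_e^2-\|x_0\|^2, \tag{9}$$
$$G(Sz)\le(1-2\eta)G(z). \tag{10}$$

*Proof.* Assumption 1(a) gives $Sz^i_{t-1}\in\mathcal Z^i(x^i_t)$, and (9) follows from (5). Using (5) and $\theta^{-1}=1-\epsilon$,
$$G(Sz)\le(1-\epsilon)\sum_{k=1}^{N-1}\theta^k\|x_k\|^2+\theta^N\big(\|x_N\|_{P_e}^2-\epsilon\|x_N\|^2\big).$$
Since $P_e\preceq\gamma I$, the right side is at most $(1-\epsilon/\gamma)G(z)$. ∎

The shift thus gains a factor of order $\epsilon$. The next lemma shows that, apart from a term in the current state, reoptimization loses only a factor of order $\epsilon^2$, however strong the coupling is.

**Lemma 2.** For arbitrary $W$, every $i$ and every $t\ge1$,
$$H_i(z^i_0)\le\kappa(1+d_i)\|x^i_0\|^2, \tag{11}$$
$$H_i(z^i_t)\le(1-\eta)\sum_jw_{ij}G(z^j_{t-1})+\kappa(1+d_i)\|x^i_t\|^2. \tag{12}$$

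*Proof.* Let $d\ge0$, let $y$ be any plan, and let $z$ minimize $\|z\|_i^2+d\|z-y\|_e^2$ over $\mathcal Z^i(x_0)$. Write $x_k$ for the states of $z$, and put $\Delta=z-y$.

For $k=0,\dots,N$, let $z^{(k)}\in\mathcal Z^i(x_0)$ follow $z$ up to the state $x_k$ and then continue with the minimizer that defines $V^i_{N-k}(x_k)$. For $l\ge k$ put $\tau_l=\sum_{s\ge l}|z^{(k)}|_{i,s}^2$. The principle of optimality, (7) and (6) give
$$\tau_l=V^i_{N-l}(x^{(k)}_l)\le\gamma\|x_l^{(k)}\|^2\le\gamma(\tau_l-\tau_{l+1}).$$
Hence $\tau_{l+1}\le(1-1/\gamma)\tau_l$. With $\sigma=1-1/(2\gamma)$ we obtain
$$|z^{(k)}|_{e,l}\le|z^{(k)}|_{i,l}\le\sqrt\gamma\,\sigma^{l-k}\|x_k\|,\qquad l\ge k. \tag{13}$$

Since $\mathcal Z^i(x_0)$ is convex, optimality of $z$ gives
$$\langle z,z-z^{(k)}\rangle_i+d\langle\Delta,z-z^{(k)}\rangle_e\le0.$$
The stages $l<k$ contribute nothing. Using $2\langle\Delta,z\rangle_{e,l}=|z|_{e,l}^2+|\Delta|_{e,l}^2-|y|_{e,l}^2$ and (13),
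$$\sum_{l\ge k}\Big(2|z|_{i,l}^2+d\big(|z|_{e,l}^2+|\Delta|_{e,l}^2-|y|_{e,l}^2\big)\Big)\le2\sqrt\gamma\sum_{l\ge k}\big(|z|_{i,l}+d|\Delta|_{e,l}\big)\sigma^{l-k}\|x_k\|.$$

Multiply the $k$th inequality by $c_k$, where $c_0=1$ and $c_k=\epsilon\theta^k=\theta^k-\theta^{k-1}$ for $k\ge1$, and sum over $k$. Note that $\sum_{k\le l}c_k=\theta^l$. Define
$$b_l=\sqrt\gamma\sum_{k\le l}\sigma^{l-k}\theta^{-k/2}c_k\|x_k\|.$$
As $\theta^{(l-k)/2}\ge1$ for $k\le l$, the sum yields
$$\begin{aligned}2F_i(z)+d\big(G(z)+G(\Delta)-G(y)\big)&\le2\sum_l\theta^{l/2}\big(|z|_{i,l}+d|\Delta|_{e,l}\big)b_l\\&\le F_i(z)+dG(\Delta)+(1+d)\sum_lb_l^2.\end{aligned}$$
Young's convolution inequality and $\sum_{s\ge0}\sigma^s=2\gamma$ give
$$\sum_lb_l^2\le4\gamma^3\big(\|x_0\|^2+\epsilon^2G(z)\big)=4\gamma^3\|x_0\|^2+\eta G(z).$$
Because $(1+d)G(z)\le F_i(z)+dG(z)$, it follows that
$$(1-\eta)\big(F_i(z)+dG(z)\big)\le dG(y)+4\gamma^3(1+d)\|x_0\|^2. \tag{14}$$

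We have $4\gamma^3/(1-\eta)\le\kappa$. Taking $d=0$ and using $H_i\le(1+d_i)F_i$ proves (11). For (12), take $d=d_i$ and $y=y^i_t$. Convexity of $G$ and (10) give $d_iG(y^i_t)\le(1-2\eta)\sum_jw_{ij}G(z^j_{t-1})$, and $1-2\eta\le(1-\eta)^2$. ∎

Now fix a vertex set $\mathcal C$ on which $W$ is reversible. Theorem 1 needs only $\mathcal C=\{1,\dots,M\}$, and the general case is used in Section III-C. Put $a_{ij}=\pi_iw_{ij}$ and $d_i^{\rm o}=\sum_{j\notin\mathcal C}w_{ij}$. Up to the end of Lemma 4, the sums $\sum_i$ and $\sum_{i<j}$ range over $\mathcal C$. For $\mathbf z=(z^i)_{i\in\mathcal C}$, on which $S$ acts componentwise, define
$$\Phi(\mathbf z)=\sum_i\pi_i\big(\|z^i\|_i^2+d_i^{\rm o}\|z^i\|_e^2\big)+\sum_{i<j}a_{ij}\|z^i-z^j\|_e^2,\qquad[\mathbf z]^2=\sum_{i<j}a_{ij}\|z^i+z^j\|_e^2.$$
Here $\Phi$ is the cooperative cost and $[\cdot]$ is a seminorm. The stage cost incurred at time $t$ and the input from outside $\mathcal C$ are
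$$L_t=\sum_i\pi_i\big(\|x^i_t\|_{Q_i}^2+\|u^i_t\|_{R_i}^2+d_i^{\rm o}\|x^i_t\|^2\big)+\sum_{i<j}a_{ij}\|x^i_t-x^j_t\|^2,$$
$$E_t=\sum_i\sum_{j\notin\mathcal C}\pi_iw_{ij}G(z^j_t).$$
Let $\boldsymbol\delta_t=\mathbf z_t-S\mathbf z_{t-1}$ be the revision of the plans. This is the quantity that a compatibility constraint would restrict.

**Lemma 3.** We have $\Phi(S\mathbf z_t)+L_t\le\Phi(\mathbf z_t)$ for $t\ge0$, and for $t\ge1$,
$$\Phi(S\mathbf z_t)+L_t+[\boldsymbol\delta_t]^2\le\Phi(S\mathbf z_{t-1})+E_{t-1}. \tag{15}$$

*Proof.* The first claim is (9) applied to the plans $z_t^i$ and $z_t^i-z_t^j$. For the second, drop the index $t$. Since $\hat z^i=z^i-\delta^i$ is feasible in (3),
$$2\langle z^i,\delta^i\rangle_i+\sum_{j=1}^M2w_{ij}\langle z^i-\hat z^j,\delta^i\rangle_e\le0. \tag{16}$$
The first term is at least $\|z^i\|_i^2-\|\hat z^i\|_i^2$. For $i,j\in\mathcal C$, the parallelogram law gives
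$$\begin{aligned}2\langle z^i-\hat z^j,\delta^i\rangle_e+2\langle z^j-\hat z^i,\delta^j\rangle_e&=2\langle\hat z^i-\hat z^j,\delta^i-\delta^j\rangle_e+2\|\delta^i\|_e^2+2\|\delta^j\|_e^2\\&=\|z^i-z^j\|_e^2-\|\hat z^i-\hat z^j\|_e^2+\|\delta^i+\delta^j\|_e^2.\end{aligned}$$
For $j\notin\mathcal C$,
$$2\langle z^i-\hat z^j,\delta^i\rangle_e=\|z^i\|_e^2-\|\hat z^i\|_e^2+\|\delta^i-\hat z^j\|_e^2-\|\hat z^j\|_e^2,$$
and $\|\hat z^j\|_e^2\le G(z^j_{t-1})$. Multiply (16) by $\pi_i$, sum over $\mathcal C$, and use $a_{ij}=a_{ji}$. This gives $\Phi(\mathbf z_t)+[\boldsymbol\delta_t]^2\le\Phi(S\mathbf z_{t-1})+E_{t-1}$, and the first claim then gives (15). ∎

Lemma 3 does not directly give a uniform rate, because $L_t$ weights only the differences of neighboring states by the coupling strength. Their sums will be controlled through $[\boldsymbol\delta_t]$. Define
$$X_t=\sum_i\pi_i(1+d_i)\|x^i_t\|^2,\qquad\mathcal H_t=\sum_i\pi_iH_i(z^i_t),\qquad\Gamma_t=\sum_{k=1}^{T-1}\mu^k[S^k\mathbf z_t]^2,$$
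where $\mu=1+1/T$, and let
$$\mathcal V_t=\mathcal H_t+\tfrac\kappa2\Gamma_t+2\kappa T^2\,\Phi(S\mathbf z_t).$$

**Lemma 4.** We have $X_t\le\mathcal H_t\le\mathcal V_t$, $\mathcal V_0\le CX_0$, and
$$\mathcal V_t\le\rho\,\mathcal V_{t-1}+3\kappa T^2E_{t-1},\qquad t\ge1. \tag{17}$$

*Proof.* The bounds $X_t\le\mathcal H_t\le\mathcal V_t$ follow from (6). From $\|z^i\pm z^j\|_e^2\le2\|z^i\|_e^2+2\|z^j\|_e^2$ and Lemma 1,
$$\Phi(S\mathbf z_t)\le2\mathcal H_t,\qquad[S^k\mathbf z_t]^2\le2(1-2\eta)^k\mathcal H_t. \tag{18}$$
Also $\mu^T\le3$ and $\sum_{k=0}^{T-1}\mu^k=T(\mu^T-1)\le2T$. Therefore
$$\mathcal V_t\le(1+2\kappa T+4\kappa T^2)\mathcal H_t\le7\kappa T^2\mathcal H_t, \tag{19}$$
and (11) gives $\mathcal V_0\le CX_0$.

The parallelogram law gives $X_t\le L_t+\frac12[\mathbf z_t]^2$. For $j\in\mathcal C$, reversibility gives $\sum_i\pi_iw_{ij}\le\pi_jd_j$. Multiplying (12) by $\pi_i$ and summing, we get
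$$\mathcal H_t-\mathcal H_{t-1}\le-\eta\mathcal H_{t-1}+\kappa L_t+\tfrac\kappa2[\mathbf z_t]^2+E_{t-1}. \tag{20}$$

Next, $S^k\mathbf z_t=S^{k+1}\mathbf z_{t-1}+S^k\boldsymbol\delta_t$, and $[S^k\boldsymbol\delta_t]\le[\boldsymbol\delta_t]$ by (9). Thus
$$[S^k\mathbf z_t]^2\le\mu[S^{k+1}\mathbf z_{t-1}]^2+(1+T)[\boldsymbol\delta_t]^2.$$
Multiply by $\mu^k$, sum over $k=0,\dots,T-1$, and apply (18) to the term with $T$ shifts:
$$\Gamma_t-\Gamma_{t-1}\le-[\mathbf z_t]^2+6(1-2\eta)^T\mathcal H_{t-1}+4T^2[\boldsymbol\delta_t]^2. \tag{21}$$

Add (20), $\kappa/2$ times (21), and $2\kappa T^2$ times (15). The terms in $[\mathbf z_t]^2$ and $[\boldsymbol\delta_t]^2$ cancel, and $L_t$ has a negative coefficient. Hence
$$\mathcal V_t-\mathcal V_{t-1}\le-\big(\eta-3\kappa(1-2\eta)^T\big)\mathcal H_{t-1}+3\kappa T^2E_{t-1}\le-\tfrac\eta2\mathcal H_{t-1}+3\kappa T^2E_{t-1}.$$
Together with (19), this proves (17). ∎

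**Theorem 1.** Let Assumption 1 hold, let $W$ be reversible, and let $N\ge1$. For every $\Psi_0\in\prod_i\mathcal X_0^i$, Algorithm 1 has the following properties.

(i) The constraints hold at all times, and
$$\sum_{i=1}^M\pi_i(1+d_i)\|x^i_t\|^2\le C\rho^t\sum_{i=1}^M\pi_i(1+d_i)\|x^i_0\|^2, \tag{22}$$
where $C$ and $\rho<1$ are given by (8) and depend only on the constant $\gamma$ in (7).

(ii) With $\mathcal C=\{1,\dots,M\}$, the closed-loop cooperative cost is at most that of the initial plans: $\sum_{t\ge0}L_t\le\Phi(\mathbf z_0)$.

(iii) At all $t\ge1$, subsystem $i$ solves the same strictly convex multi-parametric quadratic program, whose constraints are those of decoupled MPC. Its optimizer is a continuous, piecewise affine function of $(x^i_t,y^i_t)$.

*Proof.* Take $\mathcal C=\{1,\dots,M\}$, so that $E_t=0$.

(i) Feasibility is Lemma 1. Lemma 4 gives $X_t\le\mathcal V_t\le\rho^t\mathcal V_0\le C\rho^tX_0$.

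(ii) Sum (15) over $t\ge1$ and add $\Phi(S\mathbf z_0)+L_0\le\Phi(\mathbf z_0)$.

(iii) Eliminate the predicted states from (4). The Hessian in the inputs is constant, and it is positive definite because $R_i\succ0$. The linear term is linear in $(x^i_t,y^i_t)$, and the constraints are linear inequalities in the inputs and $x^i_t$. The optimizer of such a program is continuous and piecewise affine on the set of feasible parameters [20]. ∎

**Remark 2.** Under the hypotheses of [1], Theorem 1 gives the conclusions of [1, Theorem 1] on the same set of initial states, for a scheme that needs no network-wide agreement and keeps the coupling active near the origin. On a regular graph with common weight $q_e$, (22) reads $\|\Psi_t\|^2\le C\rho^t\|\Psi_0\|^2$ for every $M$ and every $q_e$. Under the reachability condition in Remark 1, the same constants also serve every $N$. The constants in (8) are conservative and have not been optimized.

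### B. String Stability

A bound on a sum over the network could still allow errors to concentrate on one subsystem. String stability [21] asks for a bound on the largest error that does not depend on $M$.

**Theorem 2.** Let Assumption 1 hold, and let $w_{ij}=q>0$ on the edges of an undirected graph and $w_{ij}=0$ otherwise. Suppose that, for each $t$, every ball of radius $t$ in the graph has at most $\nu(t)$ vertices. Then, for all $\Psi_0\in\prod_j\mathcal X_0^j$,
$$\|x^i_t\|^2\le C\nu(1)\,\rho^t\sum_{j:\,\operatorname{dist}(i,j)\le t}\|x^j_0\|^2. \tag{23}$$
If $t^{-1}\ln\nu(t)\to0$, then for each $\bar\rho\in(\rho,1)$ there is a $\bar C$, depending only on $\gamma$, $\nu$ and $\bar\rho$, such that
$$\max_i\|x^i_t\|^2\le\bar C\bar\rho^{\,t}\max_j\|x^j_0\|^2. \tag{24}$$

*Proof.* By induction on $t$, the plan $z^i_t$ depends only on the initial states within distance $t$ of $i$. We may therefore replace all other initial states by $0\in\mathcal X_0^j$ without changing $x^i_t$. Apply (22) to the modified initial state with $\pi_j=1$. If $i$ has a neighbor, then $d_i\ge q$ and $d_j\le q\nu(1)$, so $(1+d_j)/(1+d_i)\le\nu(1)$. If $i$ is isolated, only $j=i$ occurs. This proves (23), and (24) follows with $\bar C=C\nu(1)\sup_t\nu(t)(\rho/\bar\rho)^t$. ∎

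**Remark 3.** The growth condition holds for bidirectional platoons, where $\nu(t)=2t+1$. By a volume count, it also holds for formations in $\mathbb R^3$ with a fixed minimum spacing and a fixed radio range. By (23), an initial error confined to subsystem $j$ is attenuated exponentially in space:
$$\sup_t\|x^i_t\|^2\le C\nu(1)\rho^{\operatorname{dist}(i,j)}\|x^j_0\|^2.$$

### C. Directed Information Exchange

We now determine how far the symmetry of the weights can be relaxed. Two lemmas produce an unstable closed loop whenever (2) fails.

**Lemma 5.** If $W$ violates the cycle condition, there are a nonempty vertex set $\mathcal I$ and a vector $v\in\mathbb C^M$ such that $\operatorname{Im}\big(\bar v_i(Wv)_i\big)>0$ for $i\in\mathcal I$, and $v_i=(Wv)_i=0$ for $i\notin\mathcal I$.

*Proof.* Take a shortest cycle violating (2). Label its vertices $1,\dots,r$, with indices modulo $r$, so that $\prod_kw_{k,k+1}>\prod_kw_{k,k-1}$. All forward weights are then positive.

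The cycle has no chord. Indeed, suppose $w_{ab}>0$ for nonconsecutive vertices $a,b$ of the cycle. The forward arc from $b$ to $a$, closed by the step from $a$ to $b$, is a shorter cycle with positive product. It satisfies (2), so $w_{ba}>0$. The forward arc from $a$ to $b$, closed by the step from $b$ to $a$, also satisfies (2). Multiplying the two identities and cancelling $w_{ab}w_{ba}$ gives (2) for the original cycle, a contradiction.

Choose $w'_k>w_{k,k-1}$ with $\prod_kw'_k=\prod_kw_{k,k+1}$. There are then $\phi_k>0$ with $w_{k,k+1}\phi_k=w'_k\phi_{k-1}$ for all $k$ modulo $r$. Put $v_k=1+\iota(\phi_1+\dots+\phi_{k-1})$ for $1\le k\le r-1$. Then
$$\operatorname{Im}(\bar v_kv_{k+1})=\phi_k \tag{25}$$
for $k\le r-2$. Since $v_1$ and $v_{r-1}$ are linearly independent over $\mathbb R$, we can choose $v_r$ so that (25) also holds for $k=r-1$ and $k=r$. Let $\mathcal I$ be the cycle, and set $v=0$ elsewhere. As there is no chord,
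$$\operatorname{Im}\big(\bar v_k(Wv)_k\big)=w_{k,k+1}\phi_k-w_{k,k-1}\phi_{k-1}>0,\qquad k\in\mathcal I.$$

If some $i\notin\mathcal I$ has $(Wv)_i\ne0$, add it to $\mathcal I$ and set $v_i=-\iota\alpha(Wv)_i$. For small $\alpha>0$ the earlier strict inequalities persist, and the new one reads $\alpha|(Wv)_i|^2>0$. This process stops after at most $M$ steps. ∎

In the next lemma we identify $\mathbb R^4$ with $\mathbb C^2$ and $\mathbb R^2$ with $\mathbb C$.

**Lemma 6.** Let $W$ and numbers $\lambda_i\in\mathbb C$ with $\operatorname{Im}\lambda_i>0$, $i\in\mathcal I$, be given. There are data satisfying Assumption 1 with $n=4$, $m=2$, $N=1$, together with $\zeta>1$, $\alpha_0>0$ and $\xi\in\mathbb C^2\setminus\{0\}$, for which Algorithm 1 has the following properties.

(a) If $t\ge1$, $i\in\mathcal I$, $x^i_t=c\xi$ and $\sum_jw_{ij}x^j_t=\lambda_ic\xi$ for some $c\in\mathbb C$ with $|c|\le\alpha_0$, then $x^i_{t+1}=\zeta c\xi$.

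(b) Near the origin, each map $x_0^i\mapsto x_1^i$ is linear and invertible.

*Proof.* Put $\omega_i=-\iota\beta\lambda_i-d_i(1-\iota\beta)$. Choose $\beta>0$ so large that $\operatorname{Re}\omega_i=\beta\operatorname{Im}\lambda_i-d_i\ge4$ for all $i\in\mathcal I$. Choose $h>\beta$ with $h\ge\max_i|\operatorname{Im}\omega_i|$, and then $\zeta>1$ with $\zeta^2h^2<1+h^2$. Set
$$A=\zeta\operatorname{diag}\Big(\frac{\iota h}{1+\iota h},\frac{-\iota h}{1-\iota h}\Big),\qquad B=\begin{bmatrix}1\\1\end{bmatrix},\qquad\xi=\begin{bmatrix}1+\iota h\\1-\iota h\end{bmatrix}. \tag{26}$$
Then $A$ is invertible and Schur stable, $(A,B)$ is controllable, and $A\xi+\zeta B=\zeta\xi$. Take $K=0$, $Q_i=I$ and
$$P_e=\frac s2\operatorname{diag}\Big(1-\frac\beta h,1+\frac\beta h\Big),\quad P_i=\frac s2\operatorname{diag}\Big(3+\frac{\operatorname{Im}\omega_i}h,3-\frac{\operatorname{Im}\omega_i}h\Big),\quad R_i=s(\operatorname{Re}\omega_i-3).$$
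Subsystems outside $\mathcal I$ receive the costs of any one member of $\mathcal I$. We have $P_i\succeq sI\succeq P_e\succ0$. The matrices $A$, $P_e$, $P_i$ are diagonal, so (5) holds for large $s$. Let $\mathcal U^i$ be the unit box and let
$$\mathcal X^i=\mathcal X^i_f=\{x\in\mathbb R^4:\|A^kx\|_\infty\le1\text{ for all }k\ge0\}.$$
This set is $A$-invariant, and it is a polytope with the origin in its interior because $A^k\to0$. Thus Assumption 1 holds.

For $t\ge1$, the presumed terminal state of subsystem $j$ is $Ax^j_t$. With $x^+=Ax^i_t+Bu$, the unconstrained minimizer of (3) is characterized by
$$R_iu+B^\top(P_i+d_iP_e)x^+-B^\top P_eA\sum_jw_{ij}x^j_t=0. \tag{27}$$
Direct calculation gives
$$R_i+B^\top P_i\xi=s\omega_i,\qquad B^\top P_e\xi=s(1-\iota\beta),\qquad B^\top P_eA\xi=-\iota s\beta\zeta.$$
In the situation of (a), the input $u=\zeta c$ gives $x^+=\zeta c\xi$. The left side of (27) is then $s\zeta c\,(\omega_i+d_i(1-\iota\beta)+\iota\beta\lambda_i)=0$. For small $|c|$ this input is feasible, hence optimal, which proves (a).

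At $t=0$ and near the origin, the same condition without coupling gives $(I+BR_i^{-1}B^\top P_i)x^i_1=Ax^i_0$. The matrix on the left is similar to a positive definite one, which proves (b). ∎

**Theorem 3.** For a weight matrix $W$, the following statements about Algorithm 1 are equivalent. Here "data" means dynamics, horizon, constraint sets and costs satisfying Assumption 1, where the local costs may depend on $i$.

(i) $W$ satisfies the cycle condition.

(ii) For all data and every $\bar\rho\in(\rho,1)$ there is a $\bar C$, which may depend on $W$, such that $\|\Psi_t\|^2\le\bar C\bar\rho^{\,t}\|\Psi_0\|^2$ for all $\Psi_0\in\prod_i\mathcal X_0^i$.

(iii) For all data, the origin is Lyapunov stable.

*Proof.* (i)⇒(ii). Order the strongly connected components so that each receives messages only from itself and from earlier components. $W$ is reversible on each component, so Lemma 4 applies to it. We claim that, in each component, $\mathcal V_t$ is at most a constant times $\bar\rho^{\,t}\|\Psi_0\|^2$. In the first component, $E_t=0$. In a later one, $E_t$ is bounded by a fixed linear combination of the functions $\mathcal V_t$ of earlier components, because $G\le H_j$. The claim follows by induction from (17), $\mathcal V_0\le CX_0$ and $\rho<\bar\rho$. Then $X_t\le\mathcal V_t$ gives (ii).

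(ii)⇒(iii) is immediate.

(iii)⇒(i). Suppose (2) fails. Take $v$ and $\mathcal I$ from Lemma 5, and apply Lemma 6 with $\lambda_i=(Wv)_i/v_i$. By part (b), for every small $\alpha>0$ there is an initial state of norm $O(\alpha)$ with $x^i_1=\alpha v_i\xi$ for all $i$. Then $x^i_{t+1}=\alpha\zeta^tv_i\xi$ as long as $\alpha\zeta^{t-1}\max_i|v_i|\le\alpha_0$. For $i\in\mathcal I$ this is part (a), and for $i\notin\mathcal I$ the input $u=0$ solves (27). The state therefore reaches a size that does not depend on $\alpha$, so the origin is unstable. ∎

## IV. Numerical Results

The following examples are exact calculations. They show that the restrictions in Theorems 1 and 2 cannot simply be dropped. The first two use identical subsystems given by (26), with the constraint sets of Lemma 6 and
$$h=21,\qquad\zeta=1.001,\qquad N=1,\qquad K=0,\qquad Q_i=I,$$
$$R_i=12000,\qquad P_i=4000\operatorname{diag}(6,3),\qquad P_e=4000\operatorname{diag}(1,2).$$
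These are the data of Lemma 6 for $\lambda_i=\iota$, $d_i=3$, $\beta=7$ and $s=12000$. Condition (5) holds because $4000\,(1-441\zeta^2/442)>1.06$.

*Asymmetric ring.* Place four subsystems on a ring with $w_{k,k+1}=2$ and $w_{k,k-1}=1$. The vector $v_k=\iota^k$ satisfies $Wv=\iota v$, so the closed loop has a mode that grows by the factor $1.001$ per step. Hence instability can occur even with identical costs and with equal incoming and outgoing weight at every vertex. If both weights are changed to $3/2$, Theorem 1 gives exponential stability.

*Binary trees.* Place the same subsystems on a complete undirected binary tree with unit weights, and let $v_i=\iota^{\operatorname{depth}(i)}$. Every vertex other than the root and the leaves has $d_i=3$ and $(Wv)_i=(2\iota-\iota)v_i=\iota v_i$. Choose initial errors of size $O(\alpha)$ such that $x^i_1=\alpha v_i\xi$. By Lemma 6(a), $x^i_{t+1}=\alpha\zeta^tv_i\xi$ at every vertex at distance at least $t$ from the root and the leaves, as long as $\alpha\zeta^{t-1}\le\alpha_0$. On deep enough trees, arbitrarily small individual errors thus grow to a fixed size. Each tree satisfies (22), but the family is not string stable.

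*Stars.* Take scalar subsystems with $A=1/2$, $B=Q_i=R_i=1$, $K=0$, $P_i=P_e=2$, $N=1$, and all constraint sets equal to $[-1,1]$. Connect them in a star with unit weights. Start the hub at $1$ and the leaves at $0$. The hub is at $1/6$ at time $1$, and by (27) every leaf is at $1/30$ at time $2$. Hence $\|\Psi_2\|^2\ge(M-1)\|\Psi_0\|^2/900$, so the factors $1+d_i$ in (22) cannot be omitted.

## V. Conclusions

For identical linear subsystems with decoupled polytopic constraints and reversible quadratic coupling, parallel non-iterative DMPC needs neither compatibility constraints nor a cost switch. Under standard terminal conditions it converges exponentially in a degree-weighted norm, with constants determined by the isolated subsystems. With a common edge weight it is string stable on graphs of subexponential growth. The cycle condition identifies the directed weights for which stability holds for all admissible dynamics and local costs. Disturbances, communication delays and coupled constraints such as collision avoidance are not covered by this analysis.
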